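# THE INITIAL HESSIAN, REINITIALIZATION, AND THE SUPERLINEAR CONVERGENCE OF THE BFGS METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** The superlinear convergence theory of quasi-Newton methods in Hilbert space assumes that the error in the initial Hessian is compact. We show that this assumption is necessary for the conventional BFGS method, and that reinitializing the curvature can remove it. First, on every strongly convex quadratic and from every starting point, the convergence ratios of BFGS are bounded on both sides by the singular values of the initial error on the span of the search directions, a rejected unit step being counted as a slow iteration. In particular, convergence is q-superlinear with unit steps if and only if that error is compact. Second, we give a reduced-Hessian method that converges q-superlinearly with unit steps whenever the Hessian at the solution is an *unknown* multiple of the identity plus a compact operator. Its rate is bounded, independently of the dimension, in terms of the best such multiple. Third, a more elaborate method has the same q-superlinear convergence when the multiples of the identity are replaced by any prescribed norm-separable family, such as multiplication by continuous functions. The last two results are global. They assume a strongly convex objective, a Hessian that is Lipschitz at the solution, and a known interval containing the spectra of the Hessians. All results use exact arithmetic and a Wolfe line search that tries the unit step first.

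**Key words.** unconstrained optimization, quasi-Newton methods, BFGS method, reduced-Hessian methods, superlinear convergence, Hilbert space

**AMS subject classifications.** 65K05, 90C30, 90C53, 49M15

## 1. Introduction.

A quasi-Newton method measures curvature only along the steps that it has taken. In all other directions it relies on the initial approximate Hessian. Gill and Leonard [4], building on work of Siegel [19], made this division explicit by storing a reduced Hessian on the span of the gradients and one scalar for the rest of the space. They proposed to *reinitialize* the scalar during the run, so that a poor initial estimate would do less harm, and their experiments support the idea. Their convergence theorem, however, gives a property that conventional BFGS also has in finite dimensions. Two questions remain: what does a poor initial Hessian cost, and can reinitialization remove the cost?

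These questions are sharpest when the dimension is large or infinite. Griewank [6, 7] and Kelley and Sachs [10, 12] proved superlinear convergence of secant methods in Hilbert space when the initial Hessian differs from the true one by a compact operator. Examples such as those of Stoer [20] show that some hypothesis is needed, but they do not identify the runs that converge superlinearly. A noncompact part of the Hessian is usually supplied by the user or treated by a structured update, as in [11].

In $\mathbb R^n$, the explicit superlinear bounds of Rodomanov and Nesterov [17] and of Jin, Jiang, and Mokhtari [9] involve a potential of the initial error. This potential is proportional to $n$ when the initial scale is wrong by a fixed factor. Other explicit bounds have been obtained by combining online learning of the Hessian with proximal extragradient steps [8, 16].

In this paper we prove three results. Call an iteration *slow* if the unit step is rejected or the error is not reduced by a small factor.

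The first result concerns a fixed initial Hessian and a strongly convex quadratic. We show that the large singular values of the initial error on the relevant Krylov space force a proportional number of slow iterations. This is so for every starting point, however tightly the singular values are clustered. It follows that compactness on that space is necessary, as well as sufficient, for q-superlinear convergence with unit steps. To our knowledge, this converse is new. It also shows that, without lingering, each of the three adaptive rules of [4] can incur order $n$ slow iterations on a Hessian within Frobenius distance 2 of the identity.

The second result is that a different reinitialization avoids this cost. The scalar is changed in the manner of Liu and Nocedal [15], but with all secant pairs retained and with a new formula for its value. For smooth strongly convex functions, the method converges q-superlinearly whenever the Hessian at the solution is a scalar plus a compact operator. Only a rough interval for the scalar is required. On each quadratic, its sum of squared convergence ratios is, up to constants, no larger than that of BFGS with the best initial scalar, when rejected unit steps are charged to both methods.

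The third result allows the reinitialized quantity to be an operator. Given any norm-separable family with uniform spectral bounds, one method converges q-superlinearly whenever the Hessian at the solution is a compact perturbation of some member of the family. The method is not told which member, and it evaluates the function and gradient only in the line search.

Section 2 gives the assumptions and some preliminary results. The three results are proved in sections 3, 4, and 5, and their limitations are discussed in section 6.

Throughout, $X$ is a real Hilbert space of finite or infinite dimension. We use matrix notation, so that $u^Tv$ is the inner product, $uv^T$ is a rank-one operator, and $B^T$ is an adjoint. The symbol $\preceq$ denotes the usual order on self-adjoint operators.

## 2. Background.

Let $f:X\to\mathbb R$ be twice continuously differentiable, with minimizer $x^*$ and $A=\nabla^2f(x^*)$. We always assume that

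$$
\mu I\preceq\nabla^2f(x)\preceq LI\quad\text{and}\quad \|\nabla^2f(x)-A\|\le\Lambda\|x-x^*\|\quad\text{for all }x, \tag{2.1}
$$

where $\mu>0$. Numbers $0<a<b$ are given with $a\le 1/L$ and $b\ge1/\mu$.

The iterates are $x_{k+1}=x_k+\alpha_kp_k$, where $p_k$ is a descent direction. We write $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$, and $y_k=g_{k+1}-g_k$. The step length satisfies the Wolfe conditions

$$
f(x_{k+1})\le f(x_k)+\eta_1\alpha_kg_k^Tp_k,\qquad g_{k+1}^Tp_k\ge\eta_2\,g_k^Tp_k, \tag{2.2}
$$

with $0<\eta_1<\frac12$ and $\eta_1<\eta_2<1$. The step $\alpha_k=1$ is taken whenever it satisfies the first condition and $|g_{k+1}^Tp_k|\le\eta_2|g_k^Tp_k|$. If $\psi_k$ is the angle between $p_k$ and $-g_k$, a standard consequence of (2.1) and (2.2) is

$$
f(x_{k+1})-f(x^*)\le\bigl(1-2\eta_1(1-\eta_2)(\mu/L)\cos^2\psi_k\bigr)\bigl(f(x_k)-f(x^*)\bigr). \tag{2.3}
$$

In particular, $\|x_{k+1}-x^*\|\le (L/\mu)^{1/2}\|x_k-x^*\|$.

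The letter $C$ denotes a constant that may change from line to line. In sections 2–4 it depends only on $\mu,L,a,b,\eta_1,\eta_2$ and a bound on $\Lambda\|x_0-x^*\|$. *It never depends on the dimension.* For a quadratic we take $\Lambda=0$.

**2.1. Dependence on the initial operator.** Let $M$ be an initial inverse Hessian with $aI\preceq M\preceq bI$. Let $N_k(M)$ be the result of applying the inverse BFGS update to $M$ with the pairs $(s_j,y_j)$, $j<k$. Then

$$
N_k(M)=S_k+V_k^TMV_k, \tag{2.4}
$$

where $S_0=0$, $V_0=I$, and

$$
T_k=I-\frac{y_ks_k^T}{y_k^Ts_k},\qquad V_{k+1}=V_kT_k,\qquad S_{k+1}=T_k^TS_kT_k+\frac{s_ks_k^T}{y_k^Ts_k}. \tag{2.5}
$$

The conventional method uses $p_k=-N_k(M)g_k$ with $M$ fixed.

Suppose instead that $p_k=-N_k(\gamma_kI)g_k$ for scalars $\gamma_k$, and let $\mathcal G_k=\operatorname{span}\{g_0,\dots,g_k\}$. By induction, $p_k\in\mathcal G_k$, and both $S_k$ and $V_k-I$ map into $\mathcal G_k$ and vanish on $\mathcal G_k^\perp$. It is therefore enough to store an orthonormal basis of $\mathcal G_k$ and two reduced matrices of order $r_k=\dim\mathcal G_k$. In $\mathbb R^n$ an iteration costs $O(nr_k+r_k^2)$ operations, as in [4].

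**2.2. The defect of an iteration.** Define the *defect*

$$
d_k=\frac{\|x_{k+1}-x^*\|}{\|x_k-x^*\|}+\begin{cases}0&\text{if }\alpha_k=1,\\ 1&\text{otherwise.}\end{cases}
$$

If $x_k=x^*$, the method stops and $d_j=0$ for $j\ge k$. Thus $d_k\le C$, and $d_k\to0$ means that convergence is q-superlinear and the unit step is eventually always taken. We also use

$$
\theta_k=\frac{\|g_k+Ap_k\|}{\|p_k\|},\qquad \epsilon_k=\Lambda\|x_k-x^*\|,\qquad t_k=\frac{g_{k+1}^Tp_k}{g_k^Tp_k}.
$$

The first lemma is a quantitative form of the criterion of Dennis and Moré [2].

**LEMMA 2.1.** *Suppose that $p_k=-Ng_k$ with $C^{-1}I\preceq N\preceq CI$. Then $d_k\le C(\theta_k+\epsilon_k)$. If $f$ is quadratic, then also $\theta_k+|t_k|\le Cd_k$.*

*Proof.* The norms of $p_k$, $g_k$, and $x_k-x^*$ agree up to constant factors, and $-g_k^Tp_k\ge\|p_k\|^2/C$. Taylor's theorem gives

$$
\|\nabla f(x_k+p_k)\|\le C(\theta_k+\epsilon_k)\|p_k\|,
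$$

$$
|f(x_k+p_k)-f(x_k)-\tfrac12g_k^Tp_k|\le C(\theta_k+\epsilon_k)\|p_k\|^2.
$$

If $\theta_k+\epsilon_k$ is below a suitable constant, the unit step is taken and the first inequality bounds $d_k$. Otherwise the bound follows from $d_k\le C$.

Let $f$ be quadratic. If $\alpha_k=1$, then $g_k+Ap_k=g_{k+1}$ has norm at most $Cd_k\|p_k\|$. If $\alpha_k\ne1$, then $d_k\ge1$ and $\theta_k+|t_k|\le C$. ∎

**2.3. Singular values.** For a bounded operator $B$, define

$$
\nu_i(B)=\inf\{\|B-F\|:\operatorname{rank}F<i\}.
$$

These numbers decrease to the essential norm $\|B\|_e$, which is zero exactly when $B$ is compact. We use three standard facts (see, e.g., [5]):

- $\nu_{i+j-1}(B+B')\le\nu_i(B)+\nu_j(B')$.
- The $m$th exterior power of $B$ has norm $\nu_1(B)\cdots\nu_m(B)$.
- If $P\succeq0$, its compression to an $m$-dimensional subspace has trace at most $\sum_{i\le m}\nu_i(P)$.

The decreasing rearrangement $d_1^*\ge d_2^*\ge\cdots$ of the defects is defined by $d_i^*=\nu_i(\operatorname{diag}(d_0,d_1,\dots))$. Its limit is $\limsup d_k$.

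**LEMMA 2.2.** *Suppose that $\sum_k(w_k^Tv)^2\le\beta\|v\|^2$ for all $v$. Then $w_k\to0$ weakly. Moreover, for every $P\succeq0$ and every set $J$ of $m$ indices,*

$$
\sum_{k\in J}w_k^TPw_k\le\beta\sum_{i=1}^m\nu_i(P).
$$

*Proof.* The first assertion is immediate. For the second, $\sum_{k\in J}w_kw_k^T$ is at most $\beta$ times the orthogonal projector onto the span of these $m$ vectors. ∎

## 3. The cost of the initial Hessian.

In this section $f$ is quadratic and $p_k=-N_k(M)g_k$ with $M$ fixed. Let $\mathcal P$ be the closed span of the vectors $(MA)^jMg_0$, $j\ge0$, with the inner product $u^TAv$. The *initial error* is the self-adjoint operator

$$
E=(I-MA)|_{\mathcal P}.
$$

**3.1. A two-sided bound.** The search directions may be almost linearly dependent, so a representation of $E$ in terms of them says little directly about its singular values. The next lemma avoids this difficulty, because it requires no bound on the inverse of $Y$. It combines the idea of Weyl's inequality [5] with an argument familiar for symmetrizable operators [13].

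**LEMMA 3.1.** *Let $E$, $B$, and $Y$ be bounded operators between Hilbert spaces such that $E$ is self-adjoint, $Y$ is injective, and $YE=BY$. Then*

$$
\nu_1(E)\cdots\nu_m(E)\le\nu_1(B)\cdots\nu_m(B)\quad\text{for every }m.
$$

*Proof.* If $v=Y^T\xi$, then $v^TE^{2j}v=\xi^TB^{2j}Yv=O(\|B\|^{2j})$ as $j\to\infty$. Hence the spectral measure of $E$ at $v$ is supported in $[-\|B\|,\|B\|]$. Such vectors $v$ are dense, so $\|E\|\le\|B\|$.

The $m$th exterior powers of the three operators satisfy the same hypotheses, since the exterior power of $Y^T$ again has dense range. Applying the norm inequality to them completes the proof. ∎

**THEOREM 3.2.** *Let the BFGS method be applied to a strongly convex quadratic from any starting point. Then, for every $m\ge1$,*

$$
\prod_{i=1}^m\nu_i(E)\le C^m\prod_{i=1}^md^*_{\lceil i/2\rceil}
\qquad\text{and}\qquad
\sum_{i=1}^m(d_i^*)^2\le C\sum_{i=1}^m\nu_i(E)^2. \tag{3.1}
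$$

*Proof.* The change of variables $x\mapsto A^{1/2}(x-x^*)$ preserves the method and alters the defects by bounded factors. We may therefore assume that $A=I$. Write

$$
N_k=N_k(M),\quad E_k=I-N_k,\quad u_k=p_k/\|p_k\|,\quad Q_k=I-u_ku_k^T,\quad v_k=E_ku_k.
$$

If the method stops, the remaining $u_k$ are defined to be zero. The update becomes

$$
N_{k+1}=Q_kN_kQ_k+u_ku_k^T,\qquad E_{k+1}=Q_kE_kQ_k. \tag{3.2}
$$

Thus $N_k$ and $N_k^{-1}$ are uniformly bounded. We have $\theta_k=\|N_k^{-1}v_k\|$, so Lemma 2.1 gives

$$
d_k\le C\|v_k\|,\qquad \|v_k\|+|t_k|\le Cd_k. \tag{3.3}
$$

Let $\zeta_k=-g_k^Tu_k>0$. Then $Q_kg_{k+1}=g_k+\zeta_ku_k$ and $u_k^Tg_{k+1}=-t_k\zeta_k$. Also $Q_kN_kg_k=0$ and $Q_kN_ku_k=-Q_kv_k$. It follows from (3.2) that

$$
p_{k+1}=\zeta_k(Q_kv_k+t_ku_k). \tag{3.4}
$$

Hence $Q_kv_k=\omega_ku_{k+1}-t_ku_k$, where $0\le\omega_k\le Cd_k$. Consequently,

$$
E_k-E_{k+1}=u_kv_k^T+(Q_kv_k)u_k^T=u_k(v_k-t_ku_k)^T+\omega_ku_{k+1}u_k^T.
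$$

Sum these identities up to index $k$ and apply the result to $u_k$. Since $E_{k+1}u_k=0$, we obtain

$$
E_0u_k=\sum_{j=0}^{k+1}h_{kj}u_j,\qquad |h_{kj}|\le C(d_j+d_{j-1}), \tag{3.5}
$$

with $d_{-1}=0$. Thus the closed span of the $u_k$ is invariant under $E_0$. By (3.2), (3.4), and induction, each $u_k$ lies in $\mathcal P$. This closed span is therefore $\mathcal P$.

Define $Y:\mathcal P\to\ell^2$ by $(Yv)_k=2^{-k}u_k^Tv$. This map is bounded and injective. By (3.5), $YE=BY$, where $B_{kj}=2^{j-k}h_{kj}$ for $j\le k+1$ and $B_{kj}=0$ otherwise.

We can write $B=B'D$, where $D=\operatorname{diag}(d_j+d_{j-1})$, $|B'_{kj}|\le C2^{j-k}$, and $B'_{kj}=0$ for $j>k+1$. The absolute row and column sums of $B'$ are bounded, so $\|B'\|\le C$. It follows that

$$
\nu_{2i}(B)\le\nu_{2i-1}(B)\le C\nu_{2i-1}(D)\le 2Cd_i^*.
$$

Lemma 3.1 now gives the first inequality of (3.1).

The second inequality follows from the classical argument with products of projectors (cf. [7, 12]). Let $\Pi_k=Q_0\cdots Q_{k-1}$ and $w_k=\Pi_ku_k\in\mathcal P$. Then $v_k=\Pi_k^TEw_k$, and so $d_k\le C\|Ew_k\|$. For every $v$,

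$$
(w_k^Tv)^2=\|\Pi_k^Tv\|^2-\|\Pi_{k+1}^Tv\|^2.
$$

Lemma 2.2 applies with $\beta=1$ and $P=E^2$. Taking the supremum over sets of $m$ indices gives the result. ∎

**COROLLARY 3.3.** *Under the assumptions of Theorem 3.2, the following hold.*

(a) *$C^{-1}\|E\|_e\le\limsup d_k\le C\|E\|_e$. In particular, $d_k\to0$ if and only if $E$ is compact.*

(b) *For every $q\ge2$,*

$$
C^{-q}\sum_i\nu_i(E)^q\le\sum_kd_k^q\le C^q\sum_i\nu_i(E)^q.
$$

(c) *If $\nu_{4m}(E)\ge\delta>0$, then at least $m$ iterations have $d_k\ge\delta^2/C$.*

*Proof.* For (a), take the $m$th root of the first inequality of (3.1), divide the second by $m$, and let $m\to\infty$. For (b), apply the standard inequality for weak majorization to the increasing convex functions $e^{qt}$ and $t^{q/2}$, respectively. For (c), the first inequality with $4m$ factors and the bound $d_1^*\le C$ give $\delta^{4m}\le C^m(d_m^*)^{2m}$. ∎

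The charge for rejected unit steps is essential. With exact line searches, BFGS on a quadratic reproduces the conjugate-gradient iterates, which do not depend on the scale of $M$.

**3.2. Reinitializing the newest basis vector.** The method called RHR in [4] reinitializes without lingering. When a gradient contributes a new orthonormal basis vector $z_j$, the reduced Hessian is bordered by a diagonal entry $\sigma_j$ before it is updated. We assume that $\sigma_j\in[1/b,1/a]$.

Such a run is also a run of the conventional method, with

$$
M=\sum_j\sigma_j^{-1}z_jz_j^T
$$

on the closed span of the $z_j$ and $M=aI$ on its complement. Indeed, $N_k(M)$ leaves $\mathcal G_k$ invariant and equals $M$ on $\mathcal G_k^\perp$. Enlarging the basis therefore produces exactly the stated bordering.

If $g_k$, $k\ge1$, contributes the vector $z_k$, the update formula gives

$$
z_k^Tp_k=\sigma_k^{-1}(z_k^Tg_k)\,\frac{g_{k-1}^Ts_{k-1}}{y_{k-1}^Ts_{k-1}}\ne0.
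$$

On a quadratic, it follows by induction that each gradient contributes a new vector until the Krylov space of $A$ and $g_0$ is exhausted. The $z_j$ are then the Lanczos vectors, up to sign, and their closed span is $\mathcal P$.

**COROLLARY 3.4.** *Let $f$ be quadratic, with $A-\sigma^*I$ compact and with an infinite-dimensional Krylov space of $A$ and $g_0$. Then RHR has $d_k\to0$ if and only if $\sigma_j\to\sigma^*$.*

*Proof.* The operator $E$ is compact exactly when the diagonal operator $I-\sigma^*M$ is compact on $\mathcal P$. ∎

Thus, on these problems, every fixed scalar other than $\sigma^*$ fails. The three adaptive rules considered in [4] are

$$
\sigma_{k+1}=\frac{y_0^Ty_0}{y_0^Ts_0},\qquad
\sigma_{k+1}=\min_{i\le k}\frac{y_i^Ts_i}{\|s_i\|^2},\qquad
\sigma_{k+1}=\frac{y_k^Ty_k}{y_k^Ts_k}. \tag{3.6}
$$

None of them removes the dependence on the dimension.

**THEOREM 3.5.** *Let RHR use any one of the rules* (3.6). *There is a $c>0$, depending only on $\eta_1$ and $\eta_2$, with the following property. For each $n\ge6$ there are a quadratic on $\mathbb R^n$ with $\frac12I\preceq A\preceq3I$ and $\|A-I\|_F\le2$, a starting point, and $\sigma_0\in[2,3]$, for which at least $\lfloor(n-2)/4\rfloor$ iterations have $d_k\ge c$.*

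*Proof.* Let $A$ be tridiagonal, with diagonal $(2,2,1,\dots,1)$ and off-diagonal $(\beta,\delta,\dots,\delta)$. Let $g_0$ be the first unit vector, and take $\sigma_0=2+\beta$.

First let $\delta=0$. The iteration takes place in a plane, and every $\sigma_k$ lies in $[2-\beta,2+\beta]$. By (3.2), the errors $E_k$ on this plane are uniformly $O(\beta)$. Fix $\beta\in(0,\frac18)$ so small that the unit step always passes the line-search tests with strict inequality.

This planar run does not terminate. In the notation of the proof of Theorem 3.2, we claim that for $k\ge1$ the planar operator $E_k$ is nonzero and $u_k$ is neither parallel nor orthogonal to $u_{k-1}$.

For $k=1$, the first updated Hessian has $(2,2)$ entry $\sigma_1+\beta^2/2>2$, so $E_1\ne0$. Also $t_0\ne0$ because $\sigma_0\ne2$, and $Q_0v_0\ne0$ because $p_0$ is not an eigenvector of $MA$. The claim for $k=1$ follows from (3.4).

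If the claim holds at $k$, then $E_k=\lambda ww^T$ with $\lambda\ne0$ and $w\perp u_{k-1}$. Both $w^Tu_k$ and $Q_kw$ are nonzero. Hence $E_{k+1}$, $Q_kv_k$, and $t_k=1-1/(u_k^TN_k^{-1}u_k)$ are nonzero, and (3.4) completes the induction.

The first $n$ iterations therefore depend continuously on $\delta$ near zero. For small $\delta>0$, they assign values $\sigma_j\in[\frac74,3]$ to all $n$ coordinate vectors. If $v$ is supported on the last $n-2$ coordinates and $\delta$ is small, then

$$
v^TA(I-MA)v\ge v^TAv-\tfrac47\|Av\|^2\ge\tfrac13v^TAv.
$$

Thus $\nu_{n-2}(E)\ge\frac13$, and Corollary 3.3(c) applies. The bounds on $A$ hold for small $\delta$. ∎

## 4. Reinitializing a scalar.

In Theorem 3.5, a direction receives its curvature long before it forms a significant part of any step, and later reinitializations do not alter that value. Changing $M=\gamma I$ in (2.4) has no such restriction.

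**4.1. A reduced-Hessian method.** We correct $\gamma$ by the error that the current approximation makes in predicting $y_k^Ts_k$.

**ALGORITHM 4.1. REDUCED-HESSIAN METHOD WITH CORRECTED SCALING.**

> Choose $x_0$ and $\gamma_0\in[a,b]$; $S_0=0$; $V_0=I$; $k=0$;
> **while** $g_k\ne0$ **do**
> &emsp; $N_k=S_k+\gamma_kV_k^TV_k$; $\;p_k=-N_kg_k$;
> &emsp; Find $\alpha_k$ by the line search of section 2; $\;x_{k+1}=x_k+\alpha_kp_k$;
> &emsp; $\bar\gamma=\gamma_k+\dfrac{y_k^Ts_k-y_k^TN_ky_k}{\max\{\|y_k\|^2,\|V_ky_k\|^2\}}$;
> &emsp; $\gamma_{k+1}=\min\{b,\max\{a,\bar\gamma\}\}$;
> &emsp; Update $S_k$ and $V_k$ by (2.5); $\;k\leftarrow k+1$;
> **end do**

The operator $N_k$ is applied through its reduced factors and is not formed. If $y_k$ is orthogonal to all earlier steps, then $\bar\gamma=y_k^Ts_k/y_k^Ty_k$, the usual value of [15, 18]. In general, the formula discounts the part of $y_k^Ts_k$ that earlier pairs already explain. Its numerator is the residual of a weak secant equation of the kind studied by Dennis and Wolkowicz [3].

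**4.2. Global convergence.** The trace and determinant argument of Byrd and Nocedal [1] applies to each fixed $\gamma$. Polynomial approximation makes it uniform in $\gamma$.

**LEMMA 4.1.** *Let $p_k=-N_k(\gamma_kI)g_k$ with arbitrary $\gamma_k\in[a,b]$. Then, for $m\ge1$,*

$$
f(x_m)-f(x^*)\le\exp\Bigl(-\frac{m}{C\log^2(m+1)}\Bigr)\bigl(f(x_0)-f(x^*)\bigr).
$$

*In particular, $\sum_k\epsilon_k\le C$.*

*Proof.* Put $H_k(\gamma)=N_k(\gamma I)^{-1}$. For $k\le m$, restrict these operators to $\mathcal G_m$, whose dimension $r$ is at most $m+1$. Since $\|y_k\|^2\le Ly_k^Ts_k$, the BFGS trace identity gives, for each fixed $\gamma\in[a,b]$,

$$
\operatorname{tr}H_k(\gamma)\le Cm,\qquad
\sum_{k<m}\frac{\|H_k(\gamma)s_k\|^2}{s_k^TH_k(\gamma)s_k}\le Cm. \tag{4.1}
$$

Let $h_k=s_k^TH_k(a)s_k/\|s_k\|^2$. Then $\sum_{k<m}h_k\le Cm$. The determinant identity gives

$$
\prod_{k<m}\frac{\mu}{h_k}\le\frac{\det H_m(a)}{\det H_0(a)}\le(Cm/r)^r\le e^{Cm}.
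$$

The positive numbers $h_k-\log h_k$ therefore sum to at most $Cm$. Hence $h_k\ge1/C$ for at least $3m/4$ indices $k<m$.

By (2.4), $(a/b)H_k(a)\preceq H_k(\gamma)\preceq H_k(a)$. Define

$$
\phi_k(\gamma)=\frac{H_k(\gamma)s_k}{(s_k^TH_k(a)s_k)^{1/2}}.
$$

Then (4.1) gives $\sum_{k<m}\|\phi_k(\gamma)\|^2\le Cm$ for every $\gamma$.

Let $R=H_k(b)^{1/2}$ and $W=bRV_k^TV_kR$. We have $0\preceq W\preceq I$ and

$$
H_k(\gamma)=\sum_{i\ge0}(1-\gamma/b)^iRW^iR.
$$

The $i$th term of the resulting series for $\phi_k$ has norm at most $(Cm)^{1/2}(1-a/b)^i$. Thus $\phi_k$ is uniformly within distance 1 of a vector polynomial of degree $\ell\le C\log(m+1)$.

Expansion in Legendre polynomials shows that the maximum squared norm of such a polynomial on $[a,b]$ is at most $(\ell+1)^2$ times its mean squared norm. Summing over $k$ gives

$$
\sum_{k<m}\|\phi_k(\gamma_k)\|^2\le Cm\log^2(m+1).
$$

At least $3m/4$ of these terms are at most $C\log^2(m+1)$. For at least $m/2$ indices, therefore,

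$$
\cos^2\psi_k\ge\frac{(a/b)^2h_k}{\|\phi_k(\gamma_k)\|^2}\ge\frac1{C\log^2(m+1)}.
$$

The result follows from (2.3). ∎

**4.3. The secant residual.** Define

$$
\rho_k(M)=\frac{N_k(M)y_k-s_k}{\|y_k\|},\qquad w_k=\frac{V_ky_k}{\|y_k\|},\qquad n_k=\rho_k(A^{-1}).
$$

By (2.4),

$$
\rho_k(M)=V_k^T(M-A^{-1})w_k+n_k. \tag{4.2}
$$

The initial operator thus affects the residual only through its action on $w_k$. The next lemma shows that $w_k$ tends weakly to zero, however the search directions are chosen.

**LEMMA 4.2.** *Suppose that the iterates satisfy* (2.2) *and $\sum_k\epsilon_k\le C$. Then*

(a) *$\|V_k\|\le C$, and $\sum_k(w_k^Tv)^2\le C\|v\|^2$ for all $v$;*

(b) *$\sum_k\|n_k\|^2\le C$ and $\sum_k|n_k^Ty_k|/\|y_k\|\le C$;*

(c) *$C^{-1}I\preceq N_k(M)\preceq CI$ whenever $aI\preceq M\preceq bI$.*

*Proof.* The assertions are preserved, up to constants, by the change of variables that makes $A=I$. Put $v_k=y_k/\|y_k\|$ and $u_k=s_k/\|y_k\|$. By (2.1),

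$$
\|u_k-v_k\|\le C\epsilon_k,\qquad \|u_k\|\le C,\qquad u_k^Tv_k\ge1/C.
$$

Hence $\|T_k-(I-v_kv_k^T)\|\le C\epsilon_k$, and

$$
\|T_k^Tv\|^2\le(1+C\epsilon_k)\|v\|^2-(v_k^Tv)^2.
$$

Let $V_{j,k}=T_j\cdots T_{k-1}$. Applying this inequality successively gives

$$
\|V_{j,k}\|\le C,\qquad\sum_{k\ge j}(v^TV_{j,k}v_k)^2\le C\|v\|^2. \tag{4.3}
$$

The case $j=0$ is (a).

The self-adjoint operator $\Delta_j=T_j^TT_j+u_ju_j^T/(u_j^Tv_j)-I$ has rank at most two and norm at most $C\epsilon_j$. The update gives

$$
N_k(I)-I=\sum_{j<k}V_{j+1,k}^T\Delta_jV_{j+1,k}. \tag{4.4}
$$

Apply (4.3) to the eigenvectors of $\Delta_j$. This yields

$$
\sum_{k>j}\|\Delta_jV_{j+1,k}v_k\|^2\le C\epsilon_j^2,\qquad
\sum_{k>j}|v_k^TV_{j+1,k}^T\Delta_jV_{j+1,k}v_k|\le C\epsilon_j.
$$

Since $n_k=(N_k(I)-I)v_k+v_k-u_k$, part (b) follows from the triangle inequalities in $\ell^2$ and $\ell^1$.

The upper bound in (c) follows from (2.4), (4.3), and (4.4). For the lower bound, suppose that $H=N_k(M)^{-1}\preceq\beta I$ with $\beta\ge1$. The quadratic form of $H-Hu_ku_k^TH/(u_k^THu_k)$ at $v$ is $\min_t(v-tu_k)^TH(v-tu_k)$. Therefore,

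$$
N_{k+1}(M)^{-1}\preceq\beta\Bigl(I-\frac{u_ku_k^T}{\|u_k\|^2}\Bigr)+\frac{v_kv_k^T}{u_k^Tv_k}\preceq(\beta+C\epsilon_k)I.
$$

Induction completes the proof. ∎

**4.4. Superlinear convergence.**

**THEOREM 4.3.** *Let $f$ satisfy* (2.1), *and apply Algorithm 4.1 from any $x_0$ and any $\gamma_0\in[a,b]$.*

(a) *If $A-\sigma I$ is compact for some $\sigma$, then $d_k\to0$.*

(b) *For all $q\ge2$ and $m\ge1$,*

$$
\sum_{k<m}d_k^q\le C^q\Bigl(1+\min_{\mu\le\sigma\le L}\sum_{i=1}^m\nu_i(A-\sigma I)^q\Bigr). \tag{4.5}
$$

*Proof.* Fix $\sigma\in[\mu,L]$. This is no restriction in (a), because in infinite dimensions $\sigma$ belongs to the spectrum of $A$, and in finite dimensions any value serves. Put

$$
K=A^{-1}-\sigma^{-1}I,\qquad e_k=|\gamma_k-\sigma^{-1}|.
$$

Then $\nu_i(K)\le\mu^{-2}\nu_i(A-\sigma I)$. Lemma 4.1 shows that Lemma 4.2 applies. The identity

$$
\alpha_k(g_k+Ap_k)=(As_k-y_k)+N_k^{-1}(N_ky_k-s_k),
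$$

together with (4.2) and Lemma 2.1, gives

$$
d_k\le C\bigl(e_k\|w_k\|+\|Kw_k\|+\|n_k\|+\epsilon_k\bigr). \tag{4.6}
$$

Define

$$
\omega_k=\min\{1,\|w_k\|^2\},\qquad \kappa_k=\frac{|w_k^TKw_k|}{\|w_k\|^2},\qquad \xi_k=\frac{|n_k^Ty_k|}{\|y_k\|},
$$

with $\kappa_k=0$ if $w_k=0$. The inner product of (4.2) with $y_k/\|y_k\|$ is

$$
\frac{y_k^TN_ky_k-y_k^Ts_k}{\|y_k\|^2}=(\gamma_k-\sigma^{-1})\|w_k\|^2-w_k^TKw_k+\frac{n_k^Ty_k}{\|y_k\|}.
$$

Projection onto $[a,b]$ does not increase the distance from $\sigma^{-1}$. Hence

$$
e_{k+1}\le(1-\omega_k)e_k+\omega_k\kappa_k+\xi_k. \tag{4.7}
$$

For (b), note that $e_k$, $\kappa_k$, and $\xi_k$ are bounded by $C$. Convexity and (4.7) give

$$
e_{k+1}^q\le(1-\omega_k)e_k^q+\omega_k\kappa_k^q+C^q\xi_k.
$$

Jensen's inequality for the spectral measure of $K$ gives

$$
\omega_k\kappa_k^q\le w_k^T|K|^qw_k,\qquad \|Kw_k\|^q\le C^qw_k^T|K|^qw_k.
$$

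Summing, and using Lemma 2.2, we obtain

$$
\sum_{k<m}\bigl(\omega_ke_k^q+\|Kw_k\|^q\bigr)\le C^q\Bigl(1+\sum_{i=1}^m\nu_i(K)^q\Bigr).
$$

Since $\|w_k\|^q\le C^q\omega_k$, inequality (4.5) follows from (4.6).

For (a), $K$ is compact, so $Kw_k\to0$. By (4.6), it remains to show that $e_k\|w_k\|\to0$. This is clear if $\sum\omega_k<\infty$, so suppose that the sum diverges. Given $\delta>0$, choose $F\succeq0$ of finite rank with $|K|\preceq\delta I+F$. Then (4.7) gives

$$
e_{k+1}-\delta\le(1-\omega_k)(e_k-\delta)+w_k^TFw_k+\xi_k.
$$

The last two terms are summable, and $\prod_{k\ge j}(1-\omega_k)=0$ for every $j$. Hence $\limsup e_k\le\delta$. As $\delta$ is arbitrary, $e_k\to0$. ∎

With $q=2$, the inequality between arithmetic and geometric means turns (4.5) into the rate

$$
\|x_m-x^*\|\le\Bigl[\frac Cm\Bigl(1+\min_{\mu\le\sigma\le L}\sum_{i=1}^m\nu_i(A-\sigma I)^2\Bigr)\Bigr]^{m/2}\|x_0-x^*\|.
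$$

This resembles Winther's bound [21] for conjugate gradients on linear problems, but it holds for nonquadratic $f$ with inexact line searches. On the problems of Theorem 3.5, inequality (4.5) allows at most $C/\delta^2$ iterations with $d_k\ge\delta$, whatever the value of $n$. More generally, the method can be compared with the actual behavior of BFGS.

**COROLLARY 4.4.** *Let $f$ be a strongly convex quadratic. Let $d_k$ be the defects of Algorithm 4.1, and let $d_k(\sigma)$ be those of a BFGS run from the same point with initial Hessian $\sigma I$. For every $\sigma\in[\mu,L]$ and $q\ge2$,*

$$
\sum_kd_k^q\le C^q\Bigl(1+\sum_kd_k(\sigma)^q\Bigr).
$$

*Proof.* For both methods, $x_k-x^*$ stays in the closed Krylov space of $A$ and $g_0$. Apply (4.5) on that space, and then use Corollary 3.3(b). ∎

## 5. Reinitializing an operator.

Identity (4.2) does not require $M$ to be a scalar. Let $\Phi$ be a bounded linear map from a Hilbert space of parameters to the self-adjoint operators on $X$. Let $\mathcal C$ be a nonempty closed convex set of parameters on which $aI\preceq\Phi(c)\preceq bI$. We assume only that

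$$
\inf_{c\in\mathcal C}\|\Phi(c)-A^{-1}\|_e=0. \tag{5.1}
$$

The linear part of the affine map $c\mapsto\rho_k(\Phi(c))$ is $J_kc=V_k^T\Phi(c)w_k$. To *correct* a parameter $c$ at iteration $k$ is to replace it by

$$
P_{\mathcal C}\bigl(c-tJ_k^T\rho\bigr),\qquad\text{where}\quad \rho=\rho_k(\Phi(c)),\quad t=\frac{\|\rho\|^2}{\|\rho\|^2+\|J_k^T\rho\|^2}, \tag{5.2}
$$

and $P_{\mathcal C}$ is the projection onto $\mathcal C$. This is an online gradient step on the secant residual (cf. [8]).

The usual analysis of such steps controls residuals only on average, whereas q-superlinear convergence concerns every iteration. We therefore keep one parameter for each tolerance $2^{-i}$ and choose among their directions by comparing neighbors. The comparison is modeled on Lepski's rule in statistics [14].

**ALGORITHM 5.1. BFGS METHOD WITH OPERATOR REINITIALIZATION.**

> Choose $x_0$, $\tau\in(0,1)$, and a common initial value in $\mathcal C$ for $c_0,c_1,\dots$;
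> $\Gamma=1$; $k=0$;
> **while** $g_k\ne0$ **do**
> &emsp; $p^{(i)}=-N_k(\Phi(c_i))g_k$ for $0\le i\le k$;
> &emsp; Let $i_k$ be the least $i<k$ with $\|p^{(i+1)}-p^{(i)}\|>\Gamma2^{-i}\|g_k\|$, or $k$ if there is none;
> &emsp; $p_k=p^{(i_k)}$;
> &emsp; *Safeguard:* if $\cos\psi_k<\tau(k+1)^{-1/4}$, set $p_k=-g_k$;
> &emsp; Find $\alpha_k$ by the line search of section 2; $\;x_{k+1}=x_k+\alpha_kp_k$;
> &emsp; Correct each $c_i$, $i\le k$, for which $\|\rho_k(\Phi(c_i))\|>2^{-i}$;
> &emsp; Double $\Gamma$ if $i_k<k$, the safeguard was not used, and neither $c_{i_k}$ nor $c_{i_k+1}$ was corrected;
> &emsp; $k\leftarrow k+1$;
> **end do**

**THEOREM 5.1.** *If* (2.1) *and* (5.1) *hold, then Algorithm 5.1 converges from every starting point, and $d_k\to0$.*

*Proof.* In this proof $C$ may also depend on $\tau$ and $\|\Phi\|$. We may assume that the method does not terminate. The safeguard and (2.3) give $f(x_k)-f(x^*)=O(e^{-\sqrt k/C})$, so Lemma 4.2 applies. By part (c) of that lemma, the safeguard is used only finitely often.

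*Each parameter is corrected finitely often.* Fix $i$. The vectors $w_k$ are bounded and tend weakly to zero, so (4.2) gives

$$
\limsup_k\|\rho_k(\Phi(c))\|\le C\|\Phi(c)-A^{-1}\|_e
$$

for every fixed $c$. By (5.1), there is $\bar c\in\mathcal C$ with $\|\rho_k(\Phi(\bar c))\|\le2^{-i}/4$ for all large $k$. Suppose that $c_i$ is corrected at such an iteration. In the notation of (5.2),

$$
(J_k^T\rho)^T(c_i-\bar c)=\rho^T\bigl(\rho-\rho_k(\Phi(\bar c))\bigr)\ge\tfrac34\|\rho\|^2.
$$

Also $t\|J_k^T\rho\|^2\le\|\rho\|^2$, and $t\ge1/C$ because $\|J_k\|\le C$. The correction therefore decreases $\|c_i-\bar c\|^2$ by at least $t\|\rho\|^2/2\ge4^{-i}/C$. This can happen only finitely often.

*The number $\Gamma$ is bounded.* Suppose that it is doubled at iteration $k$. Put $i=i_k$, and let $N$ and $N'$ be the operators defining $p^{(i)}$ and $p^{(i+1)}$. Both $\|Ny_k-s_k\|$ and $\|N'y_k-s_k\|$ are at most $2^{-i}\|y_k\|$. Since $s_k=-\alpha_kNg_k$, we have $\|y_k+\alpha_kg_k\|\le C2^{-i}\|y_k\|$. Using $\|y_k\|\le C\alpha_k\|g_k\|$, we obtain

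$$
\alpha_k\|p^{(i+1)}-p^{(i)}\|\le\|(N'-N)y_k\|+C\|y_k+\alpha_kg_k\|\le C2^{-i}\alpha_k\|g_k\|.
$$

The definition of $i_k$ now gives $\Gamma<C$. Hence there are finitely many doublings.

*The directions approach Newton directions.* We have $i_k\to\infty$. Otherwise some value of $i_k$ would recur infinitely often, and each sufficiently late occurrence would cause a doubling.

Fix $i$. For large $k$ we have $i_k>i$, and summing the comparisons between neighbors gives $\|p_k-p^{(i)}\|\le2\Gamma2^{-i}\|g_k\|$. Moreover, $c_i$ is no longer corrected. With $N=N_k(\Phi(c_i))$,

$$
\|N(y_k+\alpha_kg_k)\|\le\|Ny_k-s_k\|+\alpha_k\|p_k-p^{(i)}\|\le C2^{-i}\alpha_k\|g_k\|.
$$

Since $\|y_k-As_k\|\le C\epsilon_k\|s_k\|$, it follows that $\limsup\theta_k\le C2^{-i}$. As $i$ is arbitrary, $\theta_k\to0$, and Lemma 2.1 completes the proof. ∎

**COROLLARY 5.2.** *Let $\mathcal A$ be a nonempty norm-separable set of self-adjoint operators with spectra in $[1/b,1/a]$. There is one instance of Algorithm 5.1 with the following property. If $f$ satisfies* (2.1) *and $\nabla^2f(x^*)$ is a compact perturbation of a member of $\mathcal A$, then $d_k\to0$ from every starting point.*

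*Proof.* Let $A_1,A_2,\dots$ be dense in $\mathcal A$. On $\ell^2$, define $\Phi(c)=\sum_j2^{-j}c(j)A_j^{-1}$, and let $\mathcal C=\{c:aI\preceq\Phi(c)\preceq bI\}$. Then $\Phi(\mathcal C)$ contains every $A_j^{-1}$. If $A-A'$ is compact for some $A'\in\mathcal A$, so is $A^{-1}-(A')^{-1}$, and (5.1) follows. ∎

The classical compactness hypothesis corresponds to a family with one member.

As an example, let $X=L^2(0,1)$, let $\Phi(c)$ be multiplication by $c\in H^1(0,1)$, and let $\mathcal C=\{c:a\le c\le b\}$. Suppose that

$$
(Au)(t)=m(t)u(t)+(Ku)(t),
$$

where $m$ is continuous and $K$ is compact. Hessians of this form are typical of optimal control [10, 11]. The range of $m$ lies in $[\mu,L]$, and piecewise linear interpolation of $1/m$ verifies (5.1). Thus a single method converges q-superlinearly on all such problems satisfying (2.1), with no knowledge of $m$ or $K$.

By contrast, take the quadratic with $m(t)=1+t$, $K=0$, and $g_0=1$. Its Krylov space is dense, and no scalar initial Hessian gives a compact error. By Corollary 3.3, conventional BFGS with a scalar initial Hessian cannot converge q-superlinearly with unit steps on this problem.

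## 6. Conclusions.

On a quadratic, the singular values of the initial error govern the slow iterations of the BFGS method. Compactness of that error on the span of the search directions is exactly the condition for q-superlinear convergence with unit steps. Reinitialization weakens the condition. The noncompact part of the Hessian need not be known, provided that it belongs to a prescribed separable family. For the family of scalars, a one-line correction of the scale suffices, and the resulting bounds do not depend on the dimension.

The results have several limitations.

- The lower bounds are proved only for quadratics. They count slow iterations over the entire run, some of which may occur at very small errors, so they are not iteration bounds for a prescribed tolerance.
- The constants have not been optimized and may grow rapidly with the condition number and the initial distance.
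- Algorithm 5.1 computes $k+1$ directions at iteration $k$, and we prove no explicit superlinear rate for it.
- We have not analyzed lingering, or decided whether the usual scale $y_k^Ts_k/y_k^Ty_k$ could replace the corrected scale in Theorem 4.3.
- No numerical experiments are reported.

## REFERENCES

[1] R. H. Byrd and J. Nocedal, *A tool for the analysis of quasi-Newton methods with application to unconstrained minimization*, SIAM J. Numer. Anal., 26 (1989), pp. 727–739.

[2] J. E. Dennis, Jr., and J. J. Moré, *A characterization of superlinear convergence and its application to quasi-Newton methods*, Math. Comp., 28 (1974), pp. 549–560.

[3] J. E. Dennis, Jr., and H. Wolkowicz, *Sizing and least-change secant methods*, SIAM J. Numer. Anal., 30 (1993), pp. 1291–1314.

[4] P. E. Gill and M. W. Leonard, *Reduced-Hessian quasi-Newton methods for unconstrained optimization*, SIAM J. Optim., 12 (2001), pp. 209–237.

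[5] I. C. Gohberg and M. G. Krein, *Introduction to the Theory of Linear Nonselfadjoint Operators*, AMS, Providence, RI, 1969.

[6] A. Griewank, *Rates of convergence for secant methods on nonlinear problems in Hilbert space*, in Numerical Analysis, Lecture Notes in Math. 1230, Springer, Berlin, 1986, pp. 138–157.

[7] A. Griewank, *The local convergence of Broyden-like methods on Lipschitzian problems in Hilbert spaces*, SIAM J. Numer. Anal., 24 (1987), pp. 684–705.

[8] R. Jiang, Q. Jin, and A. Mokhtari, *Online learning guided curvature approximation: A quasi-Newton method with global non-asymptotic superlinear convergence*, in Proceedings of the Conference on Learning Theory, 2023.

[9] Q. Jin, R. Jiang, and A. Mokhtari, *Non-asymptotic global convergence analysis of BFGS with the Armijo–Wolfe line search*, arXiv:2404.16731, 2024.

[10] C. T. Kelley and E. W. Sachs, *Quasi-Newton methods and unconstrained optimal control problems*, SIAM J. Control Optim., 25 (1987), pp. 1503–1516.

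[11] C. T. Kelley and E. W. Sachs, *A pointwise quasi-Newton method for unconstrained optimal control problems*, Numer. Math., 55 (1989), pp. 159–176.

[12] C. T. Kelley and E. W. Sachs, *A new proof of superlinear convergence for Broyden's method in Hilbert space*, SIAM J. Optim., 1 (1991), pp. 146–150.

[13] P. D. Lax, *Symmetrizable linear transformations*, Comm. Pure Appl. Math., 7 (1954), pp. 633–647.

[14] O. V. Lepski, *On a problem of adaptive estimation in Gaussian white noise*, Theory Probab. Appl., 35 (1990), pp. 454–466.

[15] D. C. Liu and J. Nocedal, *On the limited memory BFG method for large scale optimization*, Math. Programming, 45 (1989), pp. 503–528.

[16] A. Mokhtari and F. Patitucci, *Improved gradient complexity for quasi-Newton proximal extragradient methods via certified curvature reuse*, arXiv:2610.40608, 2026.

[17] A. Rodomanov and Yu. Nesterov, *New results on superlinear convergence of classical quasi-Newton methods*, J. Optim. Theory Appl., 188 (2021), pp. 744–769.

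[18] D. F. Shanno and K. Phua, *Matrix conditioning and nonlinear optimization*, Math. Programming, 14 (1978), pp. 149–160.

[19] D. Siegel, *Modifying the BFGS update by a new column scaling technique*, Math. Programming, 66 (1994), pp. 45–78.

[20] J. Stoer, *Two examples on the convergence of certain rank-2 minimization methods for quadratic functionals in Hilbert space*, Linear Algebra Appl., 28 (1979), pp. 217–222.

[21] R. Winther, *Some superlinear convergence results for the conjugate gradient method*, SIAM J. Numer. Anal., 17 (1980), pp. 14–17.
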